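# Wiretap Channel with State Lookahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete memoryless wiretap channel with i.i.d. state is studied when the decoder knows the state and the encoder sees it $d$ symbols in advance. The secrecy capacity is shown to approach its noncausal value exponentially fast in $d$ whenever a single-letter positivity condition holds. Exponential convergence follows for every binary-input channel, and for almost every channel whose main output alphabet is at least as large as its input alphabet. For every channel the gap is at most $(\log d)/(2d)+O(1/d)$, and the constant $1/2$ cannot be lowered. Converses that allow stochastic encoders with unlimited memory are proved, under three regularity conditions, for channels that are degraded except that the eavesdropper also sees a function of the input. For these channels, one mutual information decides whether the gap is zero, exponentially small but never zero, or of order $(\log d)/d$. When this mutual information is positive and at most a critical value, the exponent is determined exactly.

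## I. Introduction

Suppose that a sender and a receiver both observe the i.i.d. state of the channel between them. Without a secrecy constraint, it does not matter whether the sender learns the state as it occurs or in advance. This remains true for a large class of networks [1].

With an eavesdropper, the state is also a source of secret key [2], [3]. Adapting the input to the state then exposes part of the key, and advance knowledge may allow the same adaptation with less exposure. Chia and El Gamal [3] gave a lower bound on the secrecy capacity with causal state information and an upper bound with noncausal state information. They showed that the two capacities agree for some classes of channels, such as the less noisy ones. Han and Sasaki [4] extended the lower bound to strong secrecy. Using the coding theorems of [5], [6], they later found the noncausal secrecy capacity of every channel [7]. The codes that attain it read the whole state sequence before sending the first symbol, and these works do not say how much of this foresight is needed.

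We address this question by giving the encoder a lookahead of $d$ symbols, as in [8], [9] for channels without secrecy. The natural approach is to quantize the state in blocks of length $d+1$. Quantization has a redundancy of order $(\log d)/d$ [10], [11], which suggests a loss of the same order.

We show that the loss is usually far smaller. It is exponentially small in $d$ for all binary-input channels and for almost all channels with $|\mathcal Y|\ge|\mathcal X|$. For a regular class of channels in which the eavesdropper sees part of the input, we also prove converses. They give the exact exponent up to a critical rate, and they identify the channels in the class for which the loss really is of order $(\log d)/d$. We do not determine the capacity for a fixed $d$.

The coding scheme quantizes the state at a rate strictly above the minimum, so that the likelihood encoder [12] is exponentially accurate. The excess rate is not wasted. Each quantized block selects the codebook for the next one, which turns the random choices of the quantizer into a tree code for the legitimate receiver. This reuse of encoder randomness is in the spirit of bits-back coding [13], and the exponent has the form familiar from channel resolvability [14].

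The main converse is a sphere packing argument. An encoder with unlimited memory has no block to which such an argument can be applied, and we use a telescoping inequality to confine the change of measure to $d+1$ symbols. The conclusion parallels the bounds of Pinsker and Sahai on the delay exponent in channel coding [15]. A different telescoping argument is used in [9] for a channel with one-step lookahead.

Section II contains the definitions and Section III the results. The lower and upper bounds are proved in Sections IV and V, respectively.

## II. Problem Definition

A discrete memoryless wiretap channel (DM-WTC) with state consists of finite alphabets $\mathcal X,\mathcal S,\mathcal Y,\mathcal Z$, a conditional pmf $p(y,z|x,s)$, and a state pmf $p(s)>0$. The states are i.i.d. and independent of the message $M$, which is uniform over $[1:2^{nR}]$.

In a $(2^{nR},n)$ code with *lookahead* $d$, the encoder draws $X_i$ according to a pmf $p(x_i|m,s^{i+d},x^{i-1})$, where $s^{i+d}=s^n$ if $i+d>n$. The decoder forms an estimate $\hat M$ from $(Y^n,S^n)$. A rate $R$ is achievable if there is a sequence of codes with $\mathrm P\{\hat M\ne M\}\to0$ and $I(M;Z^n)/n\to0$ as $n\to\infty$. The secrecy capacity $C_d$ is the supremum of the achievable rates.

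Thus $C_0$ is the causal secrecy capacity of [3]. We write $C_\infty$ for the noncausal secrecy capacity and define the gap
$$\Delta_d=C_\infty-C_d,$$
which is nonincreasing in $d$. Our codes satisfy $I(M;Z^n)\to0$, so all results also hold under strong secrecy.

For a pmf $p(u,v,x|s)$, let
$$F=I(U,V;Y|S),\qquad G=I(V;Y|U,S)-I(V;Z|U,S)+H(S|Z,U).$$
Han and Sasaki [7, Corollary 1] showed that
$$C_\infty=\max_{p(u,v,x|s)}\min\{F,G\},\tag{1}$$
and that the maximum is attained with finite alphabets. Their converse uses only weak secrecy.

Logarithms are to base 2, and $h(\cdot)$ is the binary entropy function. The letter $c$ denotes positive constants that do not depend on $d$ or $n$ and may change from line to line.

## III. Summary of Main Results

### Lower Bound

Given a maximizer in (1), define
$$\Lambda(\sigma)=\sum_u p(u)\log\sum_s p(s|u)^{1+\sigma}p(s)^{-\sigma},\qquad E=\max_{0\le\sigma\le1}\big(\sigma I(U;Y,S)-\Lambda(\sigma)\big).\tag{2}$$
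The function $\Lambda$ is convex, with $\Lambda(0)=0$ and $\Lambda'(0)=I(U;S)$. Hence $E>0$ if and only if $I(U;Y|S)>0$.

**Theorem 1.** For every DM-WTC with state, the following hold as $d\to\infty$.

(a) For every maximizer in (1), $C_d\ge C_\infty-2^{-d(E-o(1))}$.

(b) $C_d\ge C_\infty-(\log d)/(2d)-O(1/d)$.

For most channels, exponential convergence can be established without solving (1).

**Corollary 1.** Suppose that for each $s$ the pmfs $p(y|x,s)$, $x\in\mathcal X$, are either linearly independent or all equal. Then $\Delta_d\le2^{-cd}$ for some $c>0$ and all large $d$.

The hypothesis places no restriction on the eavesdropper. It always holds if $|\mathcal X|=2$, and it holds outside a set of measure zero if $|\mathcal Y|\ge|\mathcal X|$.

### Upper Bound

We say that a channel has an *exposed input* if $Z=(A,Z')$, where $A$ is a function of $X$ and $Z'$ is obtained from $Y$ through a channel $p(z'|y)$ with
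$$\omega=\sum_{z'}\min_y p(z'|y)>0.$$
A constant $A$ gives a degraded channel. Taking $A=X$ and a constant $Z'$ gives the eavesdropper $Z=X$ of the example in [3].

For a pmf $p(x|s)$, let
$$f=I(X;Y|S),\qquad g=I(X,S;Y,S|Z)=H(S,Y|Z)-H(Y|X,S,Z).$$
Both are concave in $p(x|s)$. We have $F\le f$ and
$$G=I(V,S;Y,S|U)-I(V,S;Z|U)\le I(V,S;Y,S|U,Z)\le g.$$
For a channel with an exposed input, $U=A$ and $V=X$ give equality in both bounds. Hence
$$C_\infty=\max_{p(x|s)}\min\{f,g\}.\tag{3}$$

We call such a channel *regular* if it satisfies the following conditions.

- **(R1)** For each $s$, the pmfs $p(y|x,s)$, $x\in\mathcal X$, are distinct.
- **(R2)** $C_\infty<\min\{\max f,\max g\}$, and (3) has a maximizer with $p^*(x|s)>0$ for all $x,s$.
- **(R3)** $A$ is not constant, and the pmfs $p(s|a)$, $a\in\mathcal A$, induced by $p^*$ are linearly independent.

For binary $A$, condition (R3) says only that $A$ depends on $S$. By the minimax theorem,
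$$C_\infty=\max_{p(x|s)}\big((1-\lambda)f+\lambda g\big)\tag{4}$$
for some $\lambda\in[0,1]$. Condition (R2) forces $0<\lambda<1$. It follows that $p^*$ attains (4) and that $f(p^*)=g(p^*)=C_\infty$.

For a regular channel, we evaluate all single-letter quantities under $p^*$, take $U=A$ in (2), and write
$$\rho=I(A;Y|S),\qquad r=I(A;Y,S)=I(A;S)+\rho.$$

**Theorem 2.** For a regular channel with an exposed input, the following hold as $d\to\infty$.

(a) If $\Lambda'(\sigma_0)=r$ for some $\sigma_0>0$, then $C_d\le C_\infty-2^{-d(\sigma_0r-\Lambda(\sigma_0)+o(1))}$.

(b) If $\rho<H(A|S)$, then $C_d\le C_\infty-2^{-cd}$ for some $c<\infty$.

(c) If $\rho=0$, then $C_d\le C_\infty-(\lambda\omega-o(1))(\log d)/(2d)$. The factor $\omega$ can be omitted if $S\to A\to Z'$ form a Markov chain under $p^*$.

### Secrecy Capacity Results

The two bounds combine to give a classification.

**Theorem 3.** Consider a regular channel with an exposed input.

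1. If $\rho=H(A|S)$, then $C_0=C_\infty$.
2. If $0<\rho<H(A|S)$, then no finite lookahead attains $C_\infty$, and $\Delta_d=2^{-\Theta(d)}$. If in addition $r\le\Lambda'(1)$, then
$$\lim_{d\to\infty}-\frac1d\log(C_\infty-C_d)=E.$$
3. If $\rho=0$, then $\Delta_d=\Theta((\log d)/d)$. If in addition $S\to A\to Z'$ under $p^*$, then $\Delta_d=(\lambda+o(1))(\log d)/(2d)$.

*Example.* Let $S$ be uniform over $\{0,1\}$, let $X=(A,B)\in\{0,1\}\times\mathbb Z_3$, and let $Y=(Y_1,Y_2)$. If $A=S$, then $Y_1=B$. Otherwise $Y_1$ is uniform over $\{B,B+1\}$. The output $Y_2$ equals $A$ with probability $\beta<1$ and is erased otherwise. The eavesdropper sees $A$ and a copy $Z'$ of $Y_1$ that is erased with probability $\omega$. Condition (R1) clearly holds.

By concavity and symmetry, it suffices to consider $A=S\oplus\mathrm{Bern}(\theta)$ with $B$ uniform and independent of $(A,S)$. Then
$$f=\beta h(\theta)+\log3-\theta,\qquad g=h(\theta)+\omega(\log3-\theta).$$
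Fix $\theta\in(0,1/2)$ and set $\omega=1-(1-\beta)h(\theta)/(\log3-\theta)\in(0,1)$, so that $f=g$ at $\theta$. If $\beta h'(\theta)<1$ and $h'(\theta)>\omega$, then $f'<0<g'$ at $\theta$. In this case $\theta$ is optimal and the channel is regular, with $\rho=\beta h(\theta)$.

Both inequalities hold for $\theta=1/3$, since $h'(1/3)=1$. Here $\Lambda'(\sigma)=I(A;S)+1/3-1/(1+2^{1+\sigma})$, so $r\le\Lambda'(1)$ if and only if $\rho\le2/15$. Theorem 3 gives
$$C_d=\log3-\tfrac13+\rho-2^{-d\left(D(\frac13-\rho\,\|\,\frac13)+o(1)\right)}\qquad\text{for }0<\rho\le\tfrac2{15},$$
where $D(\cdot\|\cdot)$ is the binary divergence.

For $\beta=0$, part 3 applies with $S\to A\to Z'$ and $\lambda=1/(1+h'(\theta)-\omega)$. The continuous function $h'(\theta)-\omega$ is positive at $\theta=1/3$ and negative at $\theta=1/2$. Hence $\lambda$ can be made arbitrarily close to 1, and the constant $1/2$ in Theorem 1(b) is the best possible.

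## IV. Proof of Theorem 1

We first prove a lower bound for causal state information and then apply it to blocks of $d+1$ symbols.

**Proposition 1.** Let $(T,S,U,V,X)\sim p(t)p(s)p(u|t,s)p(v,x|u,s)$ on finite alphabets, and suppose that $H(U|T,S)\le I(U;Y|S)$. Then
$$C_0\ge\min\{F,\;G-I(T;S|U)\}.$$

Since $T$ and $S$ are independent, the penalty can be written as
$$I(T;S|U)=I(U;S|T)-I(U;S).\tag{5}$$
If $U$ is required to be a function of $(T,S)$, the smallest penalty is the excess functional information of [10]. Proposition 1 allows $U$ to retain up to $I(U;Y|S)$ bits of randomness at no cost.

### Step 1: Proof of Proposition 1

We use the following multi-letter form of the first lower bound in [3, Theorem 1]. A proof is included in Appendix I.

**Lemma 1.** Let $W$ be a finite random variable independent of $S^N$, and let each $X_i$ be generated from $(W,S^i)$ and private randomness. Put $I_Y=I(W;Y^N|S^N)$ and $I_Z=I(W,S^N;Z^N)$. Then
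$$NC_0\ge\min\{I_Y,\;NH(S)+I_Y-I_Z\}.$$

Both $I_Y$ and $I_Z$ add when independent strategies are concatenated. The lemma therefore remains valid if they are averaged over a random strategy with finitely many values.

We may assume that
$$H(U|T,S)=I(U;Y|S).\tag{6}$$
Indeed, passing $T$ through an erasure channel preserves the form of the pmf and does not increase the penalty. As the erasure probability grows, $H(U|T,S)$ moves continuously to $H(U|S)\ge I(U;Y|S)$.

*Codebook generation.* For every $j\in[1:N]$ and every $u^{j-1}\in\mathcal U^{j-1}$, independently draw a label $T(u^{j-1})\sim p(t)$. Denote the labeled tree by $\Phi$.

*Encoding.* At time $j$, set $T_j=T(U^{j-1})$ and draw $(U_j,V_j)\sim p(u,v|T_j,S_j)$. We realize this draw as $W_j(T_j,S_j)$, where $W_1,\ldots,W_N$ are i.i.d. random functions independent of $(\Phi,S^N)$, and we put $W=(W_1,\ldots,W_N)$. Then draw $X_j\sim p(x|U_j,V_j,S_j)$ privately. Each step reads a new label. Hence, averaged over $\Phi$, the tuples $(T_j,S_j,U_j,V_j,X_j,Y_j,Z_j)$ are i.i.d.

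*Analysis of the rate at the decoder.* We have $I(W;Y^N|S^N,\Phi)=NF-\mathrm E\log L$, where
$$L=\frac{P(Y^N|S^N,\Phi)}{\prod_jp(Y_j|S_j)}=\sum_{u^N}\prod_{j=1}^N p(u_j|T(u^{j-1}),S_j)\frac{p(Y_j|u_j,S_j)}{p(Y_j|S_j)}.$$
As in the spine method for branching processes [16], condition on the true path $(T^N,U^N,S^N,Y^N)$. The labels off this path remain i.i.d. Let
$$\xi_j=\log\frac{p(U_j|T_j,S_j)\,p(Y_j|U_j,S_j)}{p(Y_j|S_j)}.$$

Consider the terms of $L$ for which $u^N$ first differs from $U^N$ at position $k+1$. Their first $k$ factors multiply to $2^{\xi_1+\cdots+\xi_k}$. The next factor, summed over $u_{k+1}$, is at most $1/p(Y_{k+1}|S_{k+1})\le c$. The remaining factors use labels off the path. Their product, summed over all continuations, has conditional mean 1, because $\sum_tp(t)p(u|t,s)=p(u|s)$.

The conditional mean of $L$ is therefore at most $c\sum_{k=0}^N2^{\xi_1+\cdots+\xi_k}$. By (6), the $\xi_j$ are bounded i.i.d. variables with mean zero. Jensen's and Doob's inequalities give
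$$\mathrm E\log L\le\log(c(N+1))+\mathrm E\max_{0\le k\le N}(\xi_1+\cdots+\xi_k)=O(\sqrt N).$$

*Analysis of the information leakage rate.* Consider
$$\begin{aligned}I(W,S^N;Z^N|\Phi)&\le H(U^N|\Phi)+H(Z^N|U^N)-NH(Z|U,V,S)\\&=N\big(H(U|T)+I(V,S;Z|U)\big).\end{aligned}$$

*Rate analysis.* By (5) and (6), $H(U|T)=I(U;Y|S)+I(U;S)+I(T;S|U)$. Therefore
$$H(S)+F-H(U|T)-I(V,S;Z|U)=G-I(T;S|U).$$
Applying Lemma 1 and letting $N\to\infty$ proves the proposition. ∎

### Step 2: Choice of $T$

Let $\ell=d+1$. A causal code for the $\ell$-fold extension of the channel has lookahead $d$ on the original channel. Proposition 1 applied to the extension thus gives a lower bound on $\ell C_d$. The next two lemmas, proved in Appendices II and III, supply the variable $T$.

**Lemma 2.** Fix $p(u|s)$, $\sigma\in(0,1]$, and $\tilde R$ with $\sigma\tilde R>\Lambda(\sigma)$. There exist a finite $T$ independent of $S^\ell$, a random sequence $U^\ell$, and $\delta_\ell=2^{-\ell(\sigma\tilde R-\Lambda(\sigma)-o(1))}$ such that

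1. the pmf of $(U^\ell,S^\ell)$ is within $\delta_\ell$ of $\prod_ip(u_i,s_i)$ in total variation,
2. $I(U^\ell;S^\ell|T)\le\ell I(U;S)+\delta_\ell$, and
3. $H(U^\ell|T)\le\ell(\tilde R+o(1))$.

**Lemma 3.** For every $p(u|s)$, there exist a finite $T$ independent of $S^\ell$ and a function $U^\ell$ of $(T,S^\ell)$ such that $(U^\ell,S^\ell)\sim\prod_ip(u_i,s_i)$ and
$$I(T;S^\ell|U^\ell)\le\tfrac12\log\ell+c,$$
where $c$ depends only on $p(s)$.

To prove part (a), we may assume that $E>0$. Let $\sigma$ attain the maximum in (2), and apply Lemma 2 with $\tilde R$ slightly below $I(U;Y,S)$. Generate $(V^\ell,X^\ell)$ symbol by symbol from $p(v,x|u,s)$, defined arbitrarily where $p(u,s)=0$.

By continuity of entropy, every information quantity that does not involve $T$ is within $O(\ell\delta_\ell)$ of $\ell$ times its single-letter value. By (5), the penalty is $O(\ell\delta_\ell)$. Moreover, for large $\ell$,
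$$H(U^\ell|T,S^\ell)\le H(U^\ell|T)-I(U^\ell;S^\ell)\le\ell\big(\tilde R-I(U;S)+o(1)\big)\le I(U^\ell;Y^\ell|S^\ell).$$
Proposition 1 gives $C_d\ge C_\infty-O(\delta_\ell)$. Part (a) follows because $\tilde R$ can be taken arbitrarily close to $I(U;Y,S)$.

If we use Lemma 3 instead, then $H(U^\ell|T,S^\ell)=0$. We obtain, for every $p(u,v,x|s)$,
$$C_d\ge\min\{F,G-\kappa_d\},\qquad\kappa_d=\frac{\frac12\log(d+1)+c}{d+1}.\tag{7}$$
This proves part (b). ∎

### Proof of Corollary 1

Take a maximizer in (1). If $I(U;Y|S)>0$, then Theorem 1(a) applies. Suppose that $I(U;Y|S)=0$. In each state with linearly independent pmfs, this forces $p(x|u,s)=p(x|s)$.

Let $U'=(U_s:s\in\mathcal S)$ be independent of $S$, with independent components $U_s\sim p(u|s)$. In a state with linearly independent pmfs, draw $(V,X)\sim p(v,x|U_s,s)$. In a state with equal pmfs, let $V$ be constant and draw $X\sim p(x|s)$.

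With $U'$ in place of $U$, the value of $F$ is unchanged. The difference $I(V;Y|U,S)-I(V;Z|U,S)$ does not decrease, since states of the second kind made a nonpositive contribution and now make none. The pmf of $(S,X)$ is unchanged and $U'$ is independent of $(S,X)$, so $H(S|Z,U')=H(S|Z)\ge H(S|Z,U)$. Proposition 1 with $T=U'$ now gives $C_0=C_\infty$. ∎

### Proof of Theorem 3

Part 1 is Proposition 1 with $U=A$, $V=X$, and constant $T$.

Part 2 follows from Theorems 1(a), 2(a), and 2(b). Indeed, if $\Lambda'(0)<r\le\Lambda'(1)$, then $\Lambda'(\sigma_0)=r$ for some $\sigma_0\in(0,1]$, and $\sigma_0r-\Lambda(\sigma_0)=E$.

For part 3, note that $f$ and $g$ are smooth near the interior point $p^*$ and that $(1-\lambda)\nabla f+\lambda\nabla g=0$ there. By (R2), $p^*$ does not maximize the concave function $f$. Hence there is a direction $v$ with $\nabla f\cdot v=-\lambda$ and $\nabla g\cdot v=1-\lambda$. Evaluating (7) at $p^*+\kappa_dv$, with $U=A$ and $V=X$, gives $\Delta_d\le\lambda\kappa_d+O(\kappa_d^2)$. Theorem 2(c) provides the lower bound on $\Delta_d$. ∎

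## V. Proof of Theorem 2

Let $P$ denote the pmf induced by a code, and let $p$ denote the i.i.d. pmf induced by $p^*$. For collections $B_1,B_2$ of channel variables, write
$$D(B_1|B_2)=\mathrm E_P\log\frac{P(B_1|B_2)}{p(B_1|B_2)}.$$
This quantity is nonnegative and obeys the chain rule. It does not increase when we remove a conditioning variable on which the denominator does not depend. In particular, for disjoint index sets $w$,
$$\sum_wD(S_w|A^n)\le D(S^n|A^n).\tag{8}$$

Put $\imath(a,s)=\log(p(s|a)/p(s))$, which is finite by (R2). For every $a$, the function $\imath(a,\cdot)$ is nonconstant. Otherwise $p(\cdot|a)$ would equal $\sum_{a'}p(a')p(\cdot|a')$, contrary to (R3). In particular, $\Lambda$ is strictly convex.

The following proposition, proved in Appendix IV, describes the exposed input of a nearly optimal code.

**Proposition 2.** For a regular channel there is an $\epsilon_0>0$ with the following property. If $\Delta_d<\epsilon<\epsilon_0$, then for all large $n$ there is a code with lookahead $d$ for which

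1. $(A^i,S^{i+d})$ is independent of $S_{i+d+1}^n$ for every $i$;
2. $D(S^n|A^n)\le n\delta$, where $\delta=\epsilon/(\lambda\omega)$, or $\delta=\epsilon/\lambda$ if $S\to A\to Z'$ under $p^*$;
3. $H(A^n)\le n(r+c\sqrt\epsilon)$, and the average of the pmfs of $A_1,\ldots,A_n$ is within $c\sqrt\epsilon$ of $p(a)$;
4. if $\rho=0$, then $H(A^n|S^n)\le cn\epsilon\log(1/\epsilon)$.

### Part (a): The exponent

Fix $\sigma>\sigma_0$ and $\gamma>0$, so that $\Lambda'(\sigma)>r$. Let $\tilde p(s|a)$ be the pmf proportional to $p(s|a)2^{\sigma\imath(a,s)}$. Then
$$\sum_{a,s}p(a)\tilde p(s|a)\imath(a,s)=\Lambda'(\sigma),\qquad\sum_{a,s}p(a)\tilde p(s|a)\log\frac{\tilde p(s|a)}{p(s|a)}=\sigma\Lambda'(\sigma)-\Lambda(\sigma)=:D_\sigma.$$

Suppose that $\Delta_d<\epsilon=2^{-d(D_\sigma+2\gamma)}$ for infinitely many $d$. For each such large $d$, apply Proposition 2 with some $n\ge d^2$. All limits below are taken along these $d$. Define
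$$Q(a^n,s^n)=P(a^n)\prod_ip(s_i|a_i),\qquad\tilde Q(a^n,s^n)=P(a^n)\prod_i\tilde p(s_i|a_i).$$
Under $P$, a state beyond the lookahead window cannot be predicted. We show that under $Q$ it can be predicted too often for $P$ and $Q$ to be close.

*A telescoping inequality.* Let
$$\Psi_i=\log\frac{Q(S_{i+1}^{i+d}|A^i)}{p(S_{i+1}^{i+d})},\qquad\eta_i=\log\frac{Q(S_{i+d}|A^{i-1},S_i^{i+d-1})}{p(S_{i+d})}.$$
Since $p(s|a)>0$, we have $|\Psi_i|\le cd$ and $|\eta_i|\le c$. Keeping one term of the sum over $a_i$ gives
$$Q(s_i^{i+d}|a^{i-1})\ge P(a_i|a^{i-1})\,p(s_i|a_i)\,Q(s_{i+1}^{i+d}|a^i).$$
Thus, pointwise for $i\in[1:n-d]$,
$$\eta_i\ge\imath(A_i,S_i)+\log P(A_i|A^{i-1})+\Psi_i-\Psi_{i-1}.\tag{9}$$

Let $J$ be uniform over $[1:n-d]$ and independent of everything else. Sum (9) over $i$ and take the expectation under $\tilde Q$. The marginal of $A^n$ is the same as under $P$, so part 3 of Proposition 2 gives
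$$\mathrm E_{\tilde Q}\,\eta_J\ge\Lambda'(\sigma)-r-o(1).$$
As $\eta_J$ is bounded, there is an $\alpha>0$, independent of $d$, such that the event $\mathcal E=\{\eta_J>\alpha\}$ satisfies $\tilde Q(\mathcal E)\ge\alpha$ for large $d$.

*Change of measure.* The event $\mathcal E$ depends only on $(J,A^n,S_w)$, where $w=[J:J+d]$. The possible windows split into $d+1$ families of disjoint sets. By (8), the divergence between the $P$ and $Q$ marginals of $(J,A^n,S_w)$ is at most
$$\delta'=\frac{(d+1)n\delta}{n-d}=O(d\epsilon)\to0.\tag{10}$$

The type of $S_w$ converges in probability to $p(s)$ under $P$, and hence under $Q$. Under $Q$, it is also asymptotically the image of the type of $A_w$ under the channel $p(s|a)$. By (R3), the type of $A_w$ converges in probability to $p(a)$. This holds under $\tilde Q$ too, since $(J,A^n)$ has the same marginal.

Chebyshev's inequality, applied conditionally on $(J,A^n)$, now shows that
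$$\sum_{i\in w}\log\frac{\tilde p(S_i|A_i)}{p(S_i|A_i)}\le d(D_\sigma+\gamma)$$
with $\tilde Q$-probability $1-o(1)$. The left side is the log-likelihood ratio of $\tilde Q$ to $Q$ for $(J,A^n,S_w)$. Therefore
$$Q(\mathcal E)\ge(\alpha-o(1))\,2^{-d(D_\sigma+\gamma)}.\tag{11}$$

*The lookahead constraint.* Let $B=(J,A^{J-1},S_J^{J+d-1})$, and let $Q(s|b)$ be the conditional pmf of $S_{J+d}$ under $Q$. By part 1 of Proposition 2, the corresponding pmf under $P$ is $p(s)$. The squared Hellinger distance is at most the divergence, so (10) gives
$$\delta'\ge\sum_{b,s}\Big(\sqrt{P(b)p(s)}-\sqrt{Q(b)Q(s|b)}\Big)^2\ge\sum_bQ(b)\Big[1-\Big(\sum_s\sqrt{p(s)Q(s|b)}\Big)^2\Big].$$
The second inequality follows by minimizing over the value of each $P(b)$.

On $\mathcal E$, we have $Q(s|B)>2^\alpha p(s)$ for some $s$. The bracket is then at least a positive constant that depends only on $\alpha$ and $p(s)$. Hence
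$$Q(\mathcal E)=O\big(d\,2^{-d(D_\sigma+2\gamma)}\big),$$
which contradicts (11).

We conclude that $\Delta_d\ge2^{-d(D_\sigma+2\gamma)}$ for all large $d$. Letting $\gamma\downarrow0$ and $\sigma\downarrow\sigma_0$ proves part (a).

### Part (b): No finite lookahead suffices

Let $L=d+m$, and take $n$ to be a multiple of $L$. Denote the $k$th blocks of length $L$ by $\mathbf A_k$ and $\mathbf S_k$. A prime marks the first $d$ symbols of a block, and a double prime the last $m$. Let $\delta_k=D(\mathbf S_k''|A^n)$. By (8), the average of the $\delta_k$ is at most $L\delta$.

By part 1 of Proposition 2, $\mathbf S_k''$ is independent of $\mathbf A_{<k}$. Pass the conditional pmf $P(\mathbf a_k''|\mathbf A_{<k})$ through $m$ uses of $p(s|a)$. By Pinsker's inequality, the output pmf is at expected $L^1$ distance at most $\sqrt{2\delta_k}$ from $p(s^m)$.

By (R3), the matrix $p(s|a)$ has a right inverse. Let $K\ge1$ be its $L^1$ operator norm, so that its $m$th tensor power has norm $K^m$. Then $P(\mathbf a_k''|\mathbf A_{<k})$ is at expected $L^1$ distance at most $K^m\sqrt{2\delta_k}$ from $p(a^m)$. By continuity of entropy and Jensen's inequality,
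$$\frac1nH(A^n)\ge\frac1n\sum_kH(\mathbf A_k''|\mathbf A_{<k})\ge\frac mLH(A)-\frac1L-K^m\sqrt{2L\delta}\,\log|\mathcal A|.\tag{12}$$

The hypothesis means that $r<H(A)$. Choose an integer $j$ with $jH(A)/(j+1)>r$, and set $m=jd$. If $\Delta_d<\epsilon=(2K^j)^{-2d}$ and $d$ is large, then (12) contradicts part 3 of Proposition 2. This proves part (b).

### Part (c): The logarithmic regime

Keep the block notation of part (b), and put
$$B_k=(\mathbf A_{<k},\mathbf S_k',\mathbf S_{>k}),\qquad\zeta_k=H(\mathbf A_k|B_k,\mathbf S_k'').$$
By part 1 of Proposition 2, $\mathbf S_k''$ is independent of $B_k$. The chain rule gives
$$D(S^n|A^n)=\sum_kD(\mathbf S_k|\mathbf A_{\le k},\mathbf S_{>k})+\sum_{k<j}I(\mathbf S_k;\mathbf A_j|\mathbf A_{<j},\mathbf S_{>k}).$$
The last sum equals $\sum_jI(\mathbf S_{<j};\mathbf A_j|\mathbf A_{<j},\mathbf S_{\ge j})=\sum_j\zeta_j-H(A^n|S^n)$. Both sums are nonnegative, so
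$$\sum_kD(\mathbf S_k''|\mathbf A_k,B_k)\le n\delta,\qquad\sum_k\zeta_k\le n\delta+H(A^n|S^n).\tag{13}$$

We claim that
$$D(\mathbf S_k''|\mathbf A_k,B_k)\ge\tfrac12\log m-\log(1+\zeta_k)-c.\tag{14}$$
Drop the index $k$. Let $\Gamma=-\log P(\mathbf A|B,\mathbf S'')\ge0$ and $J=\lfloor\Gamma\rfloor$, and let $\Sigma$ be the sum of $\imath(A_i,S_i)$ over the last $m$ positions of the block. The left side of (14) is the mean of
$$\Xi=\log\frac{P(\mathbf S''|\mathbf A,B)}{p(\mathbf S''|\mathbf A'')}=-\log P(\mathbf A|B)-\Gamma-\Sigma.$$

Given $(\mathbf A,B)$, the event $\{J=j,\ x-1<\Xi\le x\}$ confines $\Sigma$ to an interval of length 2. Under $p(\mathbf s''|\mathbf a'')$, the terms of $\Sigma$ are independent and bounded, with variances bounded away from zero. By the Berry–Esseen theorem, the interval has probability at most $c/\sqrt m$ under this pmf. The event thus has $P$-probability at most $c2^x/\sqrt m$.

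Summing over $x,x-1,\ldots$ gives $\mathrm P\{J=j,\ \Xi\le x\}\le c2^x/\sqrt m$. Setting $x=y+\log P_J(j)$ and summing over $j$, we obtain
$$\mathrm P\{\Xi-\log P_J(J)\le y\}\le c2^y/\sqrt m\qquad\text{for all }y.$$
Hence $\mathrm E\,\Xi+H(J)\ge\frac12\log m-c$. Since $J$ is a nonnegative integer with mean at most $\zeta_k$, we have $H(J)\le\log(1+\zeta_k)+\log e$. This proves (14).

Now take $\epsilon=\Delta_d+1/d$, which is $O((\log d)/d)$ by Theorem 1(b), and take $m=\lceil d/\log d\rceil$. By (13) and part 4 of Proposition 2, the average of the $\zeta_k$ is $O(\log^2d)$. Averaging (14) over $k$ and using (13) and Jensen's inequality gives
$$L\delta\ge\tfrac12\log d-O(\log\log d).$$
Since $L=d(1+o(1))$, part (c) follows from the value of $\delta$ in Proposition 2. ∎

## VI. Conclusion

For all binary-input channels, and for almost all channels with $|\mathcal Y|\ge|\mathcal X|$, a lookahead of $O(\log(1/\epsilon))$ symbols brings the secrecy capacity within $\epsilon$ of its noncausal value. For regular channels with an exposed input, $I(A;Y|S)$ determines the order of the gap. When it is positive and at most the critical value, quantizing the state in blocks of length $d+1$ along a tree attains the best exponent among all encoders.

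We have not determined the exponent above the critical value. Our converses also rely on the fact that the optimal auxiliary variable $U$ is a function of the input that the eavesdropper sees. Extending them to arbitrary channels remains open.

## Appendix I: Proof of Lemma 1

We combine the block Markov scheme of [3] with random binning as in [17]. Let $(\mathbf W,\mathbf S,\mathbf Y,\mathbf Z)$ consist of $k$ independent copies of $(W,S^N,Y^N,Z^N)$. For $0<R<\min\{I_Y,NH(S)+I_Y-I_Z\}$, we can choose $R'>H(W|Y^N,S^N)$ with
$$R+R'<\min\{H(W),\,H(W,S^N|Z^N)\}.$$

Let $J$ and $C$ be bin indices of $\mathbf W$ at rates $R'$ and $R$, and let $K$ be a bin index of $(\mathbf W,\mathbf S)$ at rate $R$. By the Slepian–Wolf theorem and privacy amplification [18, Ch. 17], the binnings can be chosen so that the following hold, up to errors in probability or total variation that are exponentially small in $k$:

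- $\mathbf W$ is determined by $(J,\mathbf Y,\mathbf S)$;
- $(J,C)$ is uniform;
- $K$ is uniform and independent of $(J,\mathbf Z)$.

By averaging over $J$, there is a value $j$ such that the first and third properties still hold, with an exponentially small error $\delta$, when $C$ is uniform and $\mathbf W\sim P(\mathbf w|C,j)$. This choice of $\mathbf W$ does not use the states of the current block, so the encoder is causal.

Use this code in $b$ blocks. Let $C_1$ be uniform, and let $C_i=M_i\oplus K_{i-1}$ for $i\ge2$. Fix the messages. By induction, $(K_i,\mathbf Z_1,\ldots,\mathbf Z_i)$ is within $i\delta$ of a pmf that does not depend on the messages and under which $K_i$ is uniform and independent of the outputs. Indeed, under that pmf $C_{i+1}$ is uniform and independent of the earlier outputs.

Hence the error probability and the total leakage both vanish as $k\to\infty$. The rate is $(b-1)R/(bN)$, and $b$ is arbitrary. ∎

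## Appendix II: Proof of Lemma 2

In this appendix, $u$ and $s$ denote sequences of length $\ell$ and $p$ denotes the product pmf. Let $\mathcal T$ be the set of $u$ with $p(u)>0$ whose type is within $\ell^{-1/3}$ of the pmf of $U$, so that $\pi=p(\mathcal T)\to1$. Let $T$ be a list of $N=\lceil2^{\ell\tilde R}\rceil$ codewords $u_k$ drawn independently from $p(\cdot|\mathcal T)$. Define
$$\mu(u)=\begin{cases}\frac\pi N\,|\{k:u_k=u\}|,&u\in\mathcal T,\\p(u),&u\notin\mathcal T,\end{cases}\qquad\gamma(u,s)=\frac{p(s|u)}{p(s)},\qquad\Theta(s)=\sum_u\mu(u)\gamma(u,s).$$
Then $\mathrm E\,\Theta(s)=1$ for every $s$. Put
$$\epsilon=N^{-\sigma}\sum_{u\in\mathcal T}\sum_sp(u,s)\gamma(u,s)^\sigma=2^{-\ell(\sigma\tilde R-\Lambda(\sigma)+o(1))}.$$

Independent centered variables $\xi_k$ satisfy $\mathrm E|\sum_k\xi_k|^{1+\sigma}\le2\sum_k\mathrm E|\xi_k|^{1+\sigma}$ [19]. Apply this to the codewords for each $s$ and average over $s$. With $\Theta=\Theta(S^\ell)$, this gives
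$$\mathrm E|\Theta-1|^{1+\sigma}\le8\epsilon,\qquad\mathrm P\{\Theta<1/2\}\le32\epsilon.\tag{15}$$

Let $w(\theta)=1/\max\{\theta,1/2\}$. Given $(T,s)$, set $U^\ell=u$ and $J=0$ with probability $\mu(u)\gamma(u,s)w(\Theta(s))$. With the remaining probability $(1-2\Theta(s))^+$, set $J=1$ and let $U^\ell$ be a fixed sequence $u_0$. Then $\phi=\mathrm P\{J=1\}\le32\epsilon$.

1\. Let $b(s)=\mathrm P\{\Theta(s)<1/2\}$, so that $\mathrm E\max\{\Theta(s),1/2\}\le1+b(s)$. For $u\in\mathcal T$, symmetry gives
$$\mathrm E[\mu(u)w(\Theta(s))]=p(u)\,\mathrm E[w(\Theta(s))\mid u_1=u].$$
Replacing the first codeword by $u$ raises $\Theta(s)$ by at most $\gamma(u,s)/N$. By Jensen's inequality,
$$\mathrm P\{U^\ell=u,S^\ell=s,J=0\}\ge\frac{p(u,s)}{1+b(s)+\gamma(u,s)/N}\ge p(u,s)\Big(1-b(s)-\big(\gamma(u,s)/N\big)^\sigma\Big).$$
For $u\notin\mathcal T$, the same bound holds without the terms in $\gamma$. The total deficit relative to $p$ is at most $33\epsilon$. Hence both the pmf of $(U^\ell,S^\ell)$ and its restriction to $\{J=0\}$ are within $O(\epsilon)$ of $p$.

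2\. Given $T$, consider the reference pmf for $(U^\ell,J)$ with mass $(1-\phi)\mu(u)$ at $(u,0)$ and mass $\phi$ at $(u_0,1)$. Mutual information is at most the expected divergence from any reference pmf, so
$$I(U^\ell,J;S^\ell|T)\le\mathrm E\big[\mathbf 1\{J=0\}\log\gamma(U^\ell,S^\ell)\big]+\mathrm E\big[\Theta w(\Theta)\log w(\Theta)\big]+h(\phi).$$
Since $|\log\gamma|\le c\ell$ wherever $\gamma>0$, part 1 bounds the first term by $\ell I(U;S)+O(\ell\epsilon)$.

The function $\theta w(\theta)\log w(\theta)$ equals $-\log\theta$ for $\theta\ge1/2$ and $2\theta$ otherwise. It is therefore at most $(1-\theta)\log e+c|\theta-1|^{1+\sigma}$, and the second term is $O(\epsilon)$ by (15). The third term is $O(\ell\epsilon)$.

3\. If $U^\ell\in\mathcal T$, then $U^\ell$ is a codeword or $u_0$. Hence
$$H(U^\ell|T)\le1+\log(N+1)+\mathrm P\{U^\ell\notin\mathcal T\}\,\ell\log|\mathcal U|=\ell(\tilde R+o(1)).$$

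The lemma follows with $\delta_\ell=c\ell\epsilon$. ∎

## Appendix III: Proof of Lemma 3

The leading term $\frac12\log\ell$ is due to [11]. We give a proof because the proof of Theorem 3 needs a remainder that is uniform in $p(u|s)$.

Write $\imath=\log(p(U^\ell|S^\ell)/p(U^\ell))$ and $I=\ell I(U;S)$. The Poisson functional representation [10], [20] provides a variable $T$ independent of $S^\ell$ and a positive integer $K=K(T,S^\ell)$ with the following properties: $U^\ell$ is a function of $(T,K)$, it has the required conditional pmf, and
$$\mathrm E[K\mid U^\ell,S^\ell]\le1+2^{\imath}.$$

Let $J=\lfloor\log K\rfloor$. Since $\mathrm E\,2^{-\imath}\le1$, we have $\mathrm E\,2^{J-\imath}\le2$. It follows that $\mathrm EJ\le I+1$ and $\mathrm E(J-\imath)^+\le2$. Also,
$$I\le H(U^\ell|T)\le H(K)\le\mathrm EJ+H(J).\tag{16}$$

The single-letter information density is at most $\max_s\log(1/p(s))$, and it is below $-x$ with probability at most $2^{-x}$. Thus $\mathrm{Var}(\imath)\le c\ell$, where $c$ depends only on $p(s)$. Using (16),
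$$m:=\mathrm E|J-I|=2\,\mathrm E(J-I)^+-\mathrm E(J-I)\le c\sqrt\ell+H(J).$$
Since $J$ is integer valued, $H(J)\le\log(1+m)+c$. Hence $m\le c\sqrt\ell$ and $H(J)\le\frac12\log\ell+c$. By (16), $H(U^\ell|T)\le I+\frac12\log\ell+c$.

Finally, replace $T$ by the map $s^\ell\mapsto u^\ell$ that it defines. This makes $T$ finite and leaves $H(U^\ell|T)$ unchanged. The lemma follows from (5). ∎

## Appendix IV: Proof of Proposition 2

Part 1 follows from the definition of a code with lookahead $d$.

*The loss of a code.* Let $\varphi(x,s)$ be the conditional mean, given $(X,S)=(x,s)$, of
$$(1-\lambda)\log\frac{p(Y|x,s)}{p(Y|s)}+\lambda\log\frac{p(Y|x,s,Z)}{p(s,Y|Z)}.$$
For any input pmf $P(x|s)$,
$$(1-\lambda)f+\lambda g=\mathrm E\,\varphi(X,S)-(1-\lambda)D(Y|S)-\lambda D(S,Y|Z).$$
The divergences are $O(\|P-p^*\|^2)$, and $p^*$ is an interior maximizer in (4). The affine function $\mathrm E\,\varphi(X,S)$ must therefore be identically $C_\infty$. The same expansion for $n$ symbols gives
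$$(1-\lambda)I(X^n;Y^n|S^n)+\lambda I(X^n,S^n;Y^n,S^n|Z^n)\le nC_\infty-\lambda D(S^n,Y^n|Z^n).\tag{17}$$

Note that $C_\infty=f(p^*)>0$. Take an achievable rate $R>C_\infty-\epsilon$. By Fano's inequality,
$$nR\le I(X^n;Y^n|S^n)-I(X^n;Y^n|M,S^n)+o(n).$$
Using the secrecy condition as well,
$$\begin{aligned}nR&\le I(M;Y^n,S^n)-I(M;Z^n)+o(n)\\&=I(M;Y^n,S^n|Z^n)-I(M;Z^n|Y^n,S^n)+o(n)\\&\le I(X^n,S^n;Y^n,S^n|Z^n)-I(M;A^n|Y^n,S^n)+o(n).\end{aligned}$$
Combining these two bounds with (17), we find that for large $n$
$$(1-\lambda)I(X^n;Y^n|M,S^n)+\lambda I(M;A^n|Y^n,S^n)+\lambda D(S^n,Y^n|Z^n)\le n\epsilon.\tag{18}$$

*Part 2.* By the chain rule,
$$D(S^n,Y^n|Z^n)=D(S^n,Y^n|A^n)-D(Z'^n|A^n).$$
The channel $p(z'|y)$ can be realized by erasing $Y$ with probability $\omega$ and processing the result. For any set $w$ of unerased positions, $D(Y_w|A^n)\le\sum_{i\in w}D(Y_i|A^n,Y^{i-1})$. Averaging over $w$ gives $D(Z'^n|A^n)\le(1-\omega)D(Y^n|A^n)$. Hence
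$$D(S^n|A^n)\le D(S^n,Y^n|A^n)\le\frac1\omega D(S^n,Y^n|Z^n)\le\frac{n\epsilon}{\lambda\omega}.\tag{19}$$
If $S\to A\to Z'$, then $p(s|z)=p(s|a)$. In this case $D(S^n|A^n)\le D(S^n|Z^n)\le n\epsilon/\lambda$.

*The decoder nearly determines $A^n$.* We first show that $I(X;Y|S=s)\ge c(1-\max_xP(x))$ for every $s$ and every input pmf $P(x)$. By (R1), all but at most one of the pmfs $p(\cdot|x,s)$ lie at least half their minimum pairwise distance from the output pmf. Pinsker's inequality then gives the bound.

Let $e_i$ be the smallest probability of error in estimating $X_i$ from $(M,S^n,X^{i-1})$. It follows that
$$c\sum_ie_i\le\sum_iI(X_i;Y_i|M,S^n,X^{i-1})\le I(X^n;Y^n|M,S^n).$$
By (18), Fano's inequality, and concavity,
$$H(A^n|Y^n,S^n)\le I(M;A^n|Y^n,S^n)+H(X^n|M,S^n)\le cn\epsilon\log(1/\epsilon).\tag{20}$$

*Part 3.* Let $\bar P$ be the average of the pmfs of $(A_i,S_i,Y_i)$. By (19), convexity, and Pinsker's inequality, $\bar P(a,s,y)$ is within $c\sqrt\epsilon$ of $\bar P(a)p(s,y|a)$. Since $\bar P(s)=p(s)$, condition (R3) shows that $\bar P(a)$ is within $c\sqrt\epsilon$ of $p(a)$. Therefore
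$$I(A^n;Y^n,S^n)\le D(S^n,Y^n|A^n)+n\,\mathrm E_{\bar P}\log\frac{p(S,Y|A)}{p(S,Y)}\le n(r+c\sqrt\epsilon).$$
Adding (20) gives the bound on $H(A^n)$.

*Part 4.* If $\rho=0$, then $p(y|a,s)=p(y|s)$. Hence, by (19),
$$I(A^n;Y^n|S^n)\le D(Y^n|A^n,S^n)\le\frac{n\epsilon}{\lambda\omega}.$$
Adding (20) completes the proof. ∎
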